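# Interpolation Without Convergence in Dual Space Preconditioned Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** On an overparameterized linear model, the iteration $W_{t+1}=W_t-\eta\nabla K(\nabla\mathcal L(W_t))$ drives the loss to zero for every smooth convex $K$ whose only minimizer is the origin. Ghane, Akhtiamov and Hassibi proved that the weights also converge if $K$ is locally strongly convex. We determine how far this hypothesis can be relaxed. Growth $K(Z)\ge c\|Z\|^p$ near the origin guarantees convergence exactly when $p<4$. The worst-case norm of the weights has order $\log t$ for $p=4$ and $t^{(p-4)/(2p-4)}$ for $p>4$. For each $p\ge4$, one explicit preconditioner with two outputs attains this order on almost every dataset.

Without a growth condition, the outcome depends on symmetry. For scalar outputs, *every* even $K$ gives convergent weights on almost every dataset, with an approximate implicit bias bound. In contrast, a Baire-typical $K$ makes the weights travel arbitrarily far in every direction of the null space, on almost every least-squares problem. With several outputs, evenness no longer suffices, but invariance under signed permutations of the outputs does.

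## I. Introduction

Gradient clipping, normalized gradient descent and smoothed sign descent all pass the gradient through a fixed nonlinear map. Maddison et al. [2] introduced a common form for such methods, Dual Space Preconditioned Gradient Descent:

$$W_{t+1}=W_t-\eta\nabla K(\nabla\mathcal L(W_t)),\tag{1}$$

where $K$ is convex. Ghane, Akhtiamov and Hassibi [1] analyzed (1) for $\mathcal L(W)=\ell(XW-Y)$, with $X\in\mathbb R^{n\times d}$, $W\in\mathbb R^{d\times k}$ and $n<d$.

Their Theorem 1 uses two sets of hypotheses. The gradient tends to zero under mild standing assumptions. Convergence of the weights, and a bound on their distance from the gradient descent (GD) solution, additionally require $K$ to be locally strongly convex on the span of the data. Remark 4 of [1] explains why these are separate questions: the loss does not see the component of $W_t$ in the null space of $X$.

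We ask what this component can do under the standing assumptions alone. The question comes before any study of implicit bias, since a run with no limit selects no interpolator.

### A. Related Work

**Dual space preconditioning:** Guarantees for the objective or for a stationarity measure appear in [2]–[4]. As observed in [2], the gradients of (1) follow a Bregman gradient method [5] with objective $K$. The closest result to ours is Theorem 1 of [1]. We know of no earlier example that satisfies its standing assumptions and has divergent weights.

**Implicit bias:** Gunasekar et al. [6] describe the limit of mirror descent. The out-of-span component of adaptive methods is studied in [7], and smoothed sign descent in [8]. For linear diagonal preconditioners, Stewart's theorem on scaled projections [9] gives a bound that is uniform in the preconditioner. Our Lemma 1 plays a similar role for general symmetric convex functions and generic data.

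**Convergence of iterates:** Bolte and Pauwels [10] construct bounded nonconvergent runs of several convex methods, including mirror descent on a square. Our mechanism is different, because here the underlying mirror descent sequence does converge. To prove that fact we adapt the mean-width argument for self-contracted curves [11]–[13]. Category arguments are classical in convex geometry [14].

### B. Contributions

1. We find the exact growth exponent, $p=4$, at which convergence of the weights fails. We also find the exact order of divergence for each $p\ge4$.
2. For output-symmetric preconditioners and almost every $X$, we remove the curvature hypothesis entirely. The approximate implicit bias property of [1] survives up to a polylogarithmic factor.
3. We show that divergence is typical without symmetry. For $k\ge2$ it remains typical among even preconditioners, and among permutation-invariant ones.

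## II. Notations and Definitions

Norms and inner products are Euclidean or Frobenius. We write $\sigma_i(\cdot)$ for the $i$th largest singular value and $x_+=\max(x,0)$. Let $P$ be the orthogonal projector onto $\operatorname{range}(X^T)$, and let $P^\perp=I-P$. Set

$$\mathcal S=\{Z\in\mathbb R^{d\times k}:PZ=Z\},\qquad \mathcal M=\{W:XW=Y\}.$$

The GD solution $W_{\mathrm{GD},\infty}$ is the point of $\mathcal M$ nearest to $W_0$. Along a run of (1), write

$$\mathcal L_t=\mathcal L(W_t),\quad G_t=\nabla\mathcal L(W_t)\in\mathcal S,\quad V_t=\nabla K(G_t),\quad \Lambda_t=\sum_{u<t}\|W_{u+1}-W_u\|.$$

**Definition 1.** $K$ has *growth $p$* if, for some $c>0$, we have $K(Z)\ge c\|Z\|^p$ for all sufficiently small $Z\in\mathcal S$.

**Definition 2.** $K$ is *output-symmetric* if permuting the columns of $Z$, or negating any one of them, leaves $K(Z)$ unchanged. For $k=1$ this means that $K$ is even.

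**Assumptions 1.**

1. $K:\mathbb R^{d\times k}\to\mathbb R$ is convex with $L_K$-Lipschitz gradient, $K(0)=0$ and $\nabla K(0)=0$.
2. $K(Z)>0$ for $Z\ne0$.
3. $X$ has rank $n<d$, and $\mathcal L(W)=\frac1n\sum_{i,j}\ell_{ij}((XW-Y)_{ij})$. Each $\ell_{ij}$ is $\mu$-strongly convex with $M$-Lipschitz derivative, and $\ell_{ij}(0)=\ell_{ij}'(0)=0$.
4. $\mathcal L^*-\eta K$ is convex on $\mathcal S$, where $\mathcal L^*$ is the Fenchel conjugate.

Together these are Assumptions 1 and 2 of [1]. Coercivity of $K$ follows from the first two items. The additional hypothesis in [1, Theorem 1.II] is that $K-\alpha\mathcal L^*$ is convex on a ball of $\mathcal S$ about the origin, for some $\alpha>0$. It implies growth $2$.

Put $\tilde M=M\sigma_1(XX^T)/n$, $\tilde\mu=\mu\sigma_n(XX^T)/n$ and $\lambda=(\tilde M/\tilde\mu)^{1/2}$. We use two standard facts.

**Fact 1 (Smoothness and duality).** Under Assumption 1.1,

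$$\|\nabla K(Z)\|^2\le2L_KK(Z)\le L_K^2\|Z\|^2.\tag{2}$$

Under Assumption 1.3, the restriction $\Phi$ of $\mathcal L^*$ to $\mathcal S$ is $1/\tilde M$-strongly convex with $1/\tilde\mu$-Lipschitz gradient, and $\nabla\Phi(G_t)=PW_t$. Its Bregman divergence $D(Z,G)=\Phi(Z)-\Phi(G)-\langle\nabla\Phi(G),Z-G\rangle$ satisfies

$$\frac{\|Z-G\|^2}{2\tilde M}\le D(Z,G)\le\frac{\|Z-G\|^2}{2\tilde\mu},\qquad D(0,G_t)=\mathcal L_t.\tag{3}$$

In particular, Assumption 1.4 holds whenever $\eta L_K\tilde M\le1$, and

$$\eta\|PV_t\|\le\|G_{t+1}-G_t\|/\tilde\mu.\tag{4}$$

**Fact 2 (John [15]).** For every origin-symmetric convex body $\mathcal C\subset\mathbb R^d$ there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subseteq\mathcal C\subseteq\sqrt d\,\mathcal E$.

## III. Main Results

We begin with the motion inside $\mathcal S$. Part I of the next proposition is the usual descent inequality [2], [5]. Part II adapts [11], [12].

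**Proposition 1.** Suppose Assumptions 1.1, 1.3 and 1.4 hold.

I) For every $Z\in\mathcal S$,

$$\eta\,\big(K(G_{t+1})-K(Z)\big)\le D(Z,G_t)-D(Z,G_{t+1}).\tag{5}$$

Both $\mathcal L_t$ and $K(G_t)$ are nonincreasing, and $K(G_t)\to0$.

II) There is a constant $C_0=C_0(nk,\lambda)$ such that $\sum_{u\ge t}\|G_{u+1}-G_u\|\le C_0\|G_t\|$ for all $t$.

Thus $G_t$ converges to a zero of $K$. Under Assumption 1.2, it follows that $XW_t\to Y$. Only $P^\perp W_t$ can fail to converge.

### A. The Quartic Threshold

Let $r_4(t)=\log t$, and let $r_p(t)=t^{(p-4)/(2p-4)}$ for $p\neq4$.

**Theorem 1 (Growth conditions).**

I) Suppose Assumptions 1 hold and $K$ has growth $p>2$. If $p<4$, then $W_t$ converges to some $W_\infty\in\mathcal M$, and $\|W_t-W_\infty\|=O(r_p(t))$. If $p\ge4$, then $\Lambda_t=O(r_p(t))$.

II) Let $p\ge4$ and $k\ge2$, and let $E\in\mathbb R^{d\times(k-1)}$ have unit norm. The function $K$ in (7) below has growth $p$ and satisfies Assumptions 1.1 and 1.2 with $L_K=p/2+2$. Take any problem satisfying Assumption 1.3 for which $P^\perp E\ne0$ and the last column of $XW_0-Y$ is nonzero. Then, for every $0<\eta\le1/(L_K\tilde M)$,

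$$XW_t\to Y\qquad\text{and}\qquad\|W_t\|=\Theta(r_p(t)).$$

III) For each $p\ge4$, the same conclusion holds for some even $K$ of growth $p$, on a least-squares problem that satisfies Assumptions 1 with $n=k=1$ and $d=2$.

**Remark 1.** The condition $P^\perp E\ne0$ holds for almost every $X$. If $k\ge n+2$, we can take $E$ of rank $n+1$, and then it holds for every $X$.

**Remark 2.** By (2) and (5), $\sum_t\|V_t\|^2<\infty$. Hence $\|W_t\|=o(\sqrt t)$ always holds under Assumptions 1. Letting $p\to\infty$ in part II shows that the exponent $1/2$ is optimal.

### B. Output-Symmetric Preconditioners

The next theorem allows $K$ to be arbitrarily flat at the origin, and arbitrarily anisotropic in the features.

**Theorem 2 (Generic convergence).** Let $K$ be output-symmetric and satisfy Assumptions 1.1 and 1.2. For Lebesgue-almost every $X\in\mathbb R^{n\times d}$, the following holds simultaneously for all $Y$, $\ell_{ij}$, $W_0$ and $\eta$ satisfying Assumptions 1.3 and 1.4.

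The weights converge to some $W_\infty\in\mathcal M$. Moreover, if $\rho=\|W_0-W_{\mathrm{GD},\infty}\|>0$, then

$$\|W_0-W_\infty\|\le\Lambda_\infty\le C\rho\,(1+|\log\rho|)^3,\tag{6}$$

where $C$ depends only on $K$, $X$, $\mu$ and $M$.

**Remark 3.** The conclusion holds with probability one whenever $X$ has a density. The labels, initialization and step size may all be chosen after seeing $X$. By Theorem 1.III, "almost every" cannot be replaced by "every".

### C. Typical Preconditioners

Let $\mathcal K$ be the set of functions satisfying Assumption 1.1 with $L_K=1$. Give it the topology of uniform convergence of gradients on bounded sets. By the Arzelà–Ascoli theorem it is a compact metrizable space. Let $\mathcal K_{\rm even}$ be the closed subset of even functions, and $\mathcal K_{\rm perm}$ the closed subset of functions invariant under column permutations. A property is *typical* in one of these spaces if it holds on a countable intersection of dense open sets. By Baire's theorem, such an intersection is dense.

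Fix $n<d$ and $k$, and take $\mathcal L(W)=\frac1{2n}\|XW-Y\|^2$. An *instance* is a tuple $\omega=(X,Y,W_0,\eta)$ with $\operatorname{rank}X=n$ and $0<\eta\tilde M<1$. The instances form an open subset of a Euclidean space, and "almost every" refers to Lebesgue measure on it.

**Theorem 3 (Typical divergence).** In each of the three spaces, a typical $K$ satisfies Assumptions 1 on every instance, so that $XW_t\to Y$. Nevertheless:

I) Let $nk\ge2$. A typical $K\in\mathcal K$ has the following property on almost every instance. For every unit-norm $U\in\mathbb R^{d\times k}$ with $XU=0$, there are times $t_j$ such that

$$\|W_{t_j}\|\to\infty\qquad\text{and}\qquad W_{t_j}/\|W_{t_j}\|\to U.$$

II) Let $k\ge2$. For a typical $K\in\mathcal K_{\rm even}$, we have $\sup_t\|W_t\|=\infty$ on almost every instance. The same holds for a typical $K\in\mathcal K_{\rm perm}$.

**Remark 4.** Evenness therefore guarantees convergence on generic data if and only if $k=1$. The matrix-valued setting of [1] behaves differently from the vector setting in this respect.

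### D. Analytical Example

For real $m\ge2$, let $h_m(x)=\int_0^{x_+}\min(u,1)^{m-1}du$. This equals $x_+^m/m$ for $x\le1$ and is affine afterwards. On $[0,\infty)$, $h_2$ is the potential of gradient clipping.

Write $Z=[Z'\ \ z]$, where $z$ is the last column. With $m=p/2$, define

$$K(Z)=\tfrac12\|Z'\|^2+h_2(q(Z)),\qquad q(Z)=\langle E,Z'\rangle+h_m(\|z\|).\tag{7}$$

Let $G_t=[G_t'\ \ g_t]$ and $a_t=h_2'(q(G_t))\in[0,1]$. For $g_t\neq0$,

$$V_t=\Big[\,G_t'+a_tE\quad\ a_t\,h_m'(\|g_t\|)\,\frac{g_t}{\|g_t\|}\,\Big].\tag{8}$$

The scalar $a_t$ acts as a step size for the last column, so fitting the last output requires $\sum_t a_t=\infty$. The same scalar moves the other columns by $-\eta a_tE$. Later steps correct the part of this displacement that lies in the span of the data, while the remaining part accumulates.

## IV. Examples and Discussion

**1) The preconditioners of [1]:** Normalized GD, gradient clipping, the Adam-like update and the smoothed matrix elastic-net all have growth $2$. They lie on the convergent side of Theorem 1 for all data.

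**2) Flat anisotropic preconditioners:** Let $K(Z)=\sum_j\phi(z_j)$, where the $z_j$ are the columns of $Z$. Suppose $\phi$ is even and satisfies Assumptions 1.1 and 1.2 on $\mathbb R^d$. Then Theorem 2 applies, even if $\phi$ vanishes to infinite order in some directions and quadratically in others.

**3) Symmetrization:** Averaging any admissible $K$ over signed column permutations preserves Assumptions 1.1 and 1.2, with the same $L_K$. For $k=1$, this replaces the update direction by $\frac12(\nabla K(g)-\nabla K(-g))$. One extra evaluation of the preconditioner thus restores convergence on almost every dataset.

### A. Discussion

The divergence is visible in test predictions. In Theorem 3.I with $k=1$, take any test point $x$ outside the span of the data, and let $U=\pm P^\perp x/\|P^\perp x\|$. Then $\limsup_t x^TW_t=+\infty$ and $\liminf_t x^TW_t=-\infty$, although the training loss decreases monotonically to zero.

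Typicality describes the class allowed by Assumptions 1. It does not suggest that commonly used optimizers diverge.

## V. Outline of the Proofs

### A. Theorem 1

Growth $p$ gives $\mathcal L_T=O(T^{-2/(p-2)})$. The distance traveled between times $T$ and $2T$ is $O(\sqrt{T\mathcal L_T})$. The resulting bounds are summable over dyadic $T$ exactly when $p<4$, and example (7) attains them.

### B. Theorem 2

Proposition 1 controls $PV_t$, so it suffices to compare $\|V_t\|$ with $\|PV_t\|$. For a symmetric sublevel set of $K$, this comparison depends on the angle between the data span and the $n$ shortest axes of a John ellipsoid. Because the sublevel sets are nested, one ellipsoid for each dyadic value of a suitable width is enough. The Borel–Cantelli lemma controls all these angles at once.

### C. Theorem 3

We flatten a given $K$ near the origin and add a small multiple of a function $H_s$. At $s=0$, the gradients stall at a nonzero point. For small $s>0$ they must leave that point, and can do so only while the weights travel far in the null space. A long excursion is an event in finite time, so it survives further small perturbations of $K$.

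## VI. Conclusion

Local strong convexity in the convergence theorem of [1] can be weakened to any growth exponent below four, and four is not enough. On generic data, it can be replaced by output symmetry. It cannot simply be dropped, even for almost every problem. We have not determined the best logarithmic factor in (6). It also remains open whether invariance under separate column sign changes, without permutations, suffices for Theorem 2.

## Appendix

### A. Proof of Theorem 1.I

If $\mathcal L_t=0$ for some $t$, the run is constant from then on, so assume otherwise. Let $\beta=p/2-1$. Since $G_t\to0$, growth $p$, (3), and (5) with $Z=0$ give

$$\mathcal L_t-\mathcal L_{t+1}\ge c'\mathcal L_{t+1}^{1+\beta}$$

for some $c'>0$ and all large $t$.

If $\mathcal L_{t+1}\le\mathcal L_t/2$, then $\mathcal L_{t+1}^{-\beta}-\mathcal L_t^{-\beta}\ge(2^\beta-1)\mathcal L_0^{-\beta}$. Otherwise, convexity of $x^{-\beta}$ gives

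$$\mathcal L_{t+1}^{-\beta}-\mathcal L_t^{-\beta}\ge\beta\mathcal L_t^{-1-\beta}(\mathcal L_t-\mathcal L_{t+1})\ge\beta c'2^{-1-\beta}.$$

So $\mathcal L_t^{-\beta}$ grows at least linearly, and

$$\mathcal L_t=O(t^{-2/(p-2)}),\qquad\|G_t\|=O(t^{-1/(p-2)}).\tag{9}$$

By (2) and (5), $\sum_{t>T}\|V_t\|^2\le2L_K\mathcal L_T/\eta$. The Cauchy–Schwarz inequality then gives

$$\sum_{t=T+1}^{2T}\|V_t\|\le\sqrt{2L_KT\mathcal L_T/\eta}=O\big(T^{(p-4)/(2p-4)}\big).$$

Summing over dyadic blocks proves the claims for $p<4$, $p=4$ and $p>4$. ∎

### B. Proof of Theorems 1.II and 1.III

*Admissibility.* The function $q$ is convex, $\|\nabla q\|^2\le2$, and $\nabla q$ is $(m-1)$-Lipschitz. The function $h_2$ is convex, and $h_2'$ is $1$-Lipschitz with values in $[0,1]$. Hence $h_2\circ q$ is convex with $(m+1)$-Lipschitz gradient. Assumption 1.1 follows with $L_K=m+2$.

Let $\|Z\|\le1$ and $b=\|z\|^m/m$. Either $\|Z'\|\ge b/2$ or $q(Z)\ge b/2$, and in both cases $K(Z)\ge b^2/8$. Also $K(Z)\ge\|Z'\|^2/2$. Together these give $K(Z)\ge c\|Z\|^p$. Assumption 1.2 follows by convexity.

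*Divergence.* Since $P^\perp G_t=0$, equation (8) gives

$$\|P^\perp(W_t-W_0)\|=\eta\|P^\perp E\|\sum_{u<t}a_u.\tag{10}$$

The last column of $\nabla\mathcal L(W)$ is an $\tilde M$-Lipschitz function of the last column of $W$ alone. Therefore

$$\|g_{t+1}-g_t\|\le\eta\tilde Ma_t\,h_m'(\|g_t\|).$$

Here $\eta\tilde M\le1/4$, and $h_m'(x)\le\min(x,x^{m-1})$ for $x\ge0$. Since $g_0\ne0$, induction gives $\|g_{t+1}\|\ge\frac34\|g_t\|>0$. With $\Psi(x)=\int_x^1u^{1-m}du$, we obtain

$$\Psi(\|g_{t+1}\|)-\Psi(\|g_t\|)\le\big(\tfrac34\|g_t\|\big)^{1-m}\|g_{t+1}-g_t\|\le\big(\tfrac43\big)^{m-1}\eta\tilde Ma_t.$$

By (9), $\Psi(\|g_t\|)=\Omega(r_p(t))$, because $(m-2)/(p-2)=(p-4)/(2p-4)$. Summing the last display and using (10) gives $\|W_t\|=\Omega(r_p(t))$. Part I supplies the matching upper bound.

*Part III.* Take the even function

$$K(x,y)=h_2(x+h_m(y))+h_2(-x+h_m(-y)),$$

whose gradient is $(2m+2)$-Lipschitz. For $y\ge0$, the larger of the two arguments of $h_2$ is at least $\max(|x|,h_m(y)/2)$. So $K$ is positive away from the origin and has growth $p$.

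Let $X=(0\ \ 1)$, $Y=0$, $W_0=(0,1)^T$ and $\eta\le1/(2m+2)$. Then $G_t=(0,y_t)^T$. While $y_t>0$, we have $V_t=a_t\,(1,h_m'(y_t))^T$ with $a_t=h_2'(h_m(y_t))$. Thus $y_{t+1}\ge\frac34y_t>0$, and the first weight equals $-\eta\sum_{u<t}a_u$. The preceding argument now applies with $g_t=y_t$. ∎

### C. Proof of Theorem 2

Take $X$ as in Lemma 1 of Appendix G. If $\rho=0$ the run is constant, so let $\rho>0$. By (3) and monotonicity of the loss, $\|G_t\|^2\le2\tilde M\mathcal L_0\le\tilde M^2\rho^2$.

For $j\ge0$, let $I_j$ be the set of times with $2^{-j-1}<\|G_t\|/(\tilde M\rho)\le2^{-j}$. At all other times, $G_t=V_t=0$. If $I_j$ is nonempty, apply (4) and Proposition 1.II from its first element. This gives

$$\sum_{t\in I_j}\eta\|PV_t\|\le C_0\lambda^22^{-j}\rho.$$

For $t\in I_j$, Lemma 1 gives $\|V_t\|\le C'(1+j+|\log\rho|)^3\|PV_t\|$, where $C'$ depends only on $K$, $X$ and $M$. Summing over $j$ proves (6). The path has finite length, so it converges, and its limit lies in $\mathcal M$ because $XW_t\to Y$. ∎

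### D. Proof of Theorem 3: Common Steps

Let $\mathcal K'$ be any of the three spaces. For each integer $j\ge1$, the set of $K\in\mathcal K'$ that are positive on the sphere $\|Z\|=1/j$ is open. It is dense, as one sees by taking convex combinations with $\frac12\|Z\|^2$. Hence Assumption 1.2 is typical. The other assumptions hold for every $K\in\mathcal K$ and every instance.

With $\Sigma=X^TX/n$, the gradients obey

$$G_{t+1}=G_t-\eta\Sigma\nabla K(G_t).\tag{11}$$

*Reduction to density.* Fix a probability measure $\pi$ on instances that has the same null sets as Lebesgue measure. We will use sets of instances $\mathcal A_N(K)$ that decrease with the integer $N$. Each is defined by requiring some iterate $W_t$ to lie in an open set that does not depend on $K$.

For fixed $t$ and $\omega$, the iterate $W_t$ is continuous in $K$. By Fatou's lemma, $K\mapsto\pi(\mathcal A_N(K))$ is lower semicontinuous. Therefore

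$$\mathcal O_N=\{K\in\mathcal K':\pi(\mathcal A_N(K))>1-1/N\}$$

is open. If $K$ lies in every $\mathcal O_N$, then $\pi(\bigcap_N\mathcal A_N(K))=1$. It remains to show that each $\mathcal O_N$ is dense.

*The perturbation.* Given $K_\circ,H\in\mathcal K'$ and $0<\varepsilon<1/2$, define

$$K^H(Z)=(1-2\varepsilon)\min_{\|B\|\le2\varepsilon}K_\circ(Z-B)+\frac\varepsilon2(\|Z\|-\varepsilon)_+^2+\varepsilon H(Z).$$

The minimum is an infimal convolution. It is convex, has $1$-Lipschitz gradient, and vanishes for $\|Z\|\le2\varepsilon$. Its gradient equals $\nabla K_\circ(Z-B)$ at any minimizing $B$. Consequently $K^H\in\mathcal K'$, and

$$\|\nabla K^H(Z)-\nabla K_\circ(Z)\|\le2\varepsilon+4\varepsilon\|Z\|.$$

This bound is uniform in $H$. So it suffices to fix $K_\circ$ and $\varepsilon$, and to find $H$ with $K^H\in\mathcal O_N$.

If $K^H(Z)<\varepsilon^3/2$, then $\|Z\|<2\varepsilon$, and

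$$\nabla K^H(Z)=b(Z)Z+\varepsilon\nabla H(Z),\qquad b(Z)=\varepsilon(1-\varepsilon/\|Z\|)_+,\tag{12}$$

with $b(0)=0$.

*The limiting run.* Both constructions below use a family $H_s\in\mathcal K'$, $0\le s\le1$, with $H_s\to H_0$ as $s\to0$. Mark the run for $K^{H_s}$ with a superscript $s$, and fix an instance.

By Proposition 1, which does not need Assumption 1.2, $G_t^0$ converges to a point $\bar G$ with $K^{H_0}(\bar G)=0$. Choose $T$ with $K^{H_0}(G_T^0)<\varepsilon^3/2$. By continuity in $s$ and monotonicity in $t$, formula (12) applies at $G_t^s$ for all $t\ge T$ and all small $s\ge0$.

For each fixed $t$ we have $G_t^s\to G_t^0$. A diagonal choice therefore gives times $T_s\ge T$ with $G^s_{T_s}\to\bar G$. Monotonicity then gives $\sup_{t\ge T_s}K^{H_s}(G_t^s)\to0$. Using (2), we get

$$H_s(G_t^s)=o(1),\qquad\|G_t^s\|\le\varepsilon+o(1),\qquad\|V_t^s\|=o(1).\tag{13}$$

Here and below, $o(1)$ refers to $s\to0$ with the instance fixed, uniformly over $t\ge T_s$.

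We will show that almost every instance lies in $\mathcal A_N(K^{H_s})$ for all sufficiently small $s>0$. Fatou's lemma then gives $\pi(\mathcal A_N(K^{H_s}))\to1$, which proves density.

### E. Proof of Theorem 3.I

Fix a unit-norm $E\in\mathbb R^{d\times k}$, and discard the null set of instances with $P^\perp E=0$. Let $\mathcal A_N(K)$ consist of the instances for which some $t$ satisfies

$$\|W_t\|>N\qquad\text{and}\qquad\left\|\frac{W_t}{\|W_t\|}+\frac{P^\perp E}{\|P^\perp E\|}\right\|<\frac1N.$$

Let $\Xi$ be a $d\times k$ matrix of independent standard normal variables, and take

$$H_s(Z)=\tfrac14\,\mathbb E\,\langle E+s\Xi,Z\rangle_+^2.\tag{14}$$

Lemma 2 of Appendix G records the properties of this family and defines a coefficient $a_s(Z)\ge0$.

*The limiting run stalls.* Suppose $\bar G=0$. Then $b(G_t^0)=0$ for large $t$. By (11) and (12), all later increments of $G^0_t$ are multiples of $\Sigma E$. Hence $G_t^0$ itself lies in $\mathbb R\Sigma E$ for large $t$. This is a proper subspace of $\mathcal S$, because $nk\ge2$. By Lemma 3 and Fubini's theorem, $\bar G\ne0$ for almost every instance. Fix such an instance.

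*The perturbed run travels far.* Choose $0<l<\|\bar G\|^2/(2\tilde M)$, and recall that $\|\bar G\|\le\varepsilon$. By (3), $\mathcal L^s_{T_s}>l$ for small $s$. For $s>0$, the function $H_s$ is positive away from the origin, so $\mathcal L_t^s\to0$ as $t\to\infty$. Let $\tau>T_s$ be the first time with $\mathcal L_\tau^s\le l$.

Convexity of the loss gives

$$\mathcal L_t^s-\mathcal L_{t+1}^s\le\eta\langle G_t^s,V_t^s\rangle.\tag{15}$$

The right side is $o(1)$ by (13), so $\mathcal L_\tau^s\ge l/2$ for small $s$. For $t\ge\tau$, (3) gives $\|G_t^s\|\le\varepsilon$, and therefore $V_t^s=\varepsilon\nabla H_s(G_t^s)$. Sum (15) over $t\ge\tau$, and apply Lemma 2 and (13):

$$l/2\le o(1)\sum_{t\ge\tau}a_s(G_t^s).$$

Hence $\sum_{t\ge T}a_s(G_t^s)\to\infty$ as $s\to0$.

By (12) and Lemma 2, for $t\ge T$,

$$W_t^s=PW_t^s+P^\perp W_T^s-\eta\varepsilon\Big(\sum_{u=T}^{t-1}a_s(G_u^s)\Big)P^\perp E.$$

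The first term is bounded uniformly in $s$ and $t$, because the loss is nonincreasing. The second is bounded as $s\to0$, because $T$ is fixed. So the instance lies in $\mathcal A_N(K^{H_s})$ for all small $s>0$, and $\mathcal O_N$ is dense.

Finally, intersect the sets $\mathcal O_N$ over all $N$ and over a countable dense set of unit matrices $E$. Given a unit $U$ with $XU=0$, let $E\to-U$ within this set and let $N\to\infty$. This produces the required times $t_j$. ∎

### F. Proof of Theorem 3.II

The function (14) depends only on $\langle E,Z\rangle$ and $\|Z\|$. If all columns of $E$ are equal, it belongs to $\mathcal K_{\rm perm}$. The preceding proof, with this single $E$, settles the claim for $\mathcal K_{\rm perm}$.

For $\mathcal K_{\rm even}$, let $\mathcal A_N(K)=\{\omega:\sup_t\|W_t\|>N\}$. Let $z_1,z_2$ be the first two columns of $Z$, and let $g_{1,t},g_{2,t}$ be those of $G_t$. For unit vectors $e,f\in\mathbb R^d$, take

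$$H_s(Z)=\tfrac16\|z_1\|^2+\tfrac16\big(\langle e,z_1\rangle-s\langle f,z_2\rangle\big)^2.$$

This quadratic form has Hessian norm at most $1$, so $H_s\in\mathcal K_{\rm even}$. Fix $e$, and discard the null set of instances with $P^\perp e=0$.

*Choice of $f$.* The run with $s=0$ does not depend on $f$. In that run, put $b_t=b(G_t^0)$. For $t\ge T$,

$$g^0_{2,t+1}=(I-\eta b_t\Sigma)\,g^0_{2,t},\qquad0\le\eta\tilde Mb_t<1/2.$$

If $b_t>0$, then $\|G^0_t\|>\varepsilon$, and (12) gives $\langle V_t^0,G_t^0\rangle\ge b_t\|G_t^0\|^2$. Thus $b_t\le\|PV_t^0\|/\varepsilon$. This is summable by (4) and Proposition 1.II, so $\prod_{t\ge T}(1-\eta\tilde Mb_t)>0$.

The second column $\bar g_2$ of $\bar G$ can therefore vanish only if $g^0_{2,T}=0$. By Lemma 3, $\bar g_2\ne0$ for almost every instance. By Fubini's theorem, there is a unit vector $f$ with $\langle f,\bar g_2\rangle\ne0$ for almost every instance. Fix this $f$ and such an instance.

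*Bounded weights would freeze the second column.* Suppose that $\sup_t\|W_t^s\|\le N$ along a sequence of positive $s$ tending to $0$. We drop the superscript $s$, and for $t\ge T_s$ we put

$$b_t=b(G_t),\qquad a_t=\tfrac\varepsilon3\big(\langle e,g_{1,t}\rangle-s\langle f,g_{2,t}\rangle\big),\qquad A_t=\eta\sum_{u=T_s}^{t-1}a_u.$$

The first column of $V_t$ is $(b_t+\varepsilon/3)g_{1,t}+a_te$. So the first column of $P^\perp(W_t-W_{T_s})$ is $-A_tP^\perp e$, and $|A_t|\le2N/\|P^\perp e\|$.

Let $R_t$ be $G_t$ with its first column deleted, and let $F=[f\ 0\cdots0]\in\mathbb R^{d\times(k-1)}$. By (11),

$$R_{t+1}=R_t-\eta b_t\Sigma R_t+s\eta a_t\Sigma F.$$

Hence $Q_t=R_t-sA_t\Sigma F$ satisfies

$$Q_t=R_t+o(1),\qquad Q_{t+1}=Q_t-\eta b_t\Sigma R_t.$$

By (13), we have $g_{1,t}=o(1)$, $b_t=o(1)$ and $\|Q_t\|\le\varepsilon+o(1)$.

A step with $b_t=0$ leaves $Q_t$ unchanged. At a step with $b_t>0$ we have $\|G_t\|>\varepsilon$, so both $\|R_t\|$ and $\|Q_{t+1}\|$ equal $\varepsilon+o(1)$. The columns of $R_t$ lie in $\operatorname{range}(X^T)$, so $\langle R_t,\Sigma R_t\rangle\ge\tilde\mu\|R_t\|^2$. For small $s$, such a step therefore satisfies

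$$\|Q_{t+1}\|^2\le\|Q_t\|^2-2\eta b_t\big(\tilde\mu\varepsilon^2-o(1)\big)\le\|Q_t\|^2-\eta\tilde\mu\varepsilon^2b_t.$$

Summing from $T_s$ through any such step gives

$$\eta\tilde\mu\varepsilon^2\sum b_t\le(\varepsilon+o(1))^2-(\varepsilon-o(1))^2.$$

Thus $\sum_{t\ge T_s}b_t=o(1)$. It follows that $Q_t=Q_{T_s}+o(1)$, and so $g_{2,t}=\bar g_2+o(1)$ uniformly over $t\ge T_s$.

However, for each fixed $s>0$, Proposition 1 gives $H_s(G_t)\to0$ as $t\to\infty$. This forces $\langle f,g_{2,t}\rangle\to0$, which contradicts $\langle f,\bar g_2\rangle\ne0$ once $s$ is small. Hence the instance lies in $\mathcal A_N(K^{H_s})$ for all small $s>0$. ∎

### G. Auxiliary Results

**Proof of Proposition 1.** *Part I.* We have $\nabla\Phi(G_{t+1})-\nabla\Phi(G_t)=-\eta PV_t$. Expanding the definition of $D$ gives

$$D(Z,G_t)-D(Z,G_{t+1})=D(G_{t+1},G_t)+\eta\langle V_t,G_{t+1}-Z\rangle.$$

Assumption 1.4 gives

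$$D(G_{t+1},G_t)\ge\eta\big(K(G_{t+1})-K(G_t)-\langle V_t,G_{t+1}-G_t\rangle\big).$$

Convexity gives $\langle V_t,G_t-Z\rangle\ge K(G_t)-K(Z)$. These three relations prove (5). Taking $Z=G_t$ shows that $K(G_t)$ is nonincreasing. Taking $Z=0$ gives $\eta K(G_{t+1})\le\mathcal L_t-\mathcal L_{t+1}$, and the remaining claims follow.

*Part II.* Let $v>t$, and let $Z\in\operatorname{conv}\{G_u:u\ge v\}$. Then $K(Z)\le K(G_v)$, so (5) gives $D(Z,G_v)\le D(Z,G_t)$. By (3), $\|Z-G_v\|\le\lambda\|Z-G_t\|$, and hence

$$\|G_v-G_t\|\le(1+\lambda)\|Z-G_t\|.\tag{16}$$

Fix $t$ with $G_{t+1}\ne G_t$, and put $B_u=G_u-G_t$. By (16), $\|B_u\|\ge\|B_{t+1}\|/(1+\lambda)>0$ for all $u>t$.

Take times $t<u_1<\dots<u_r$ and weights $\theta_j>0$, and put $S_j=\sum_{i\ge j}\theta_iB_{u_i}$. Apply (16) with $v=u_j$ and $Z=G_t+S_j/\sum_{i\ge j}\theta_i$. It yields $\theta_j\|B_{u_j}\|\le(1+\lambda)\|S_j\|$, and therefore $\|S_{j+1}\|\le(2+\lambda)\|S_j\|$. Summing over $j$,

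$$\sum_j\theta_j\|B_{u_j}\|\le(2+\lambda)^r\|S_1\|.$$

By Carathéodory's theorem, every point in the convex hull of the unit vectors $B_u/\|B_u\|$ has norm at least $2\delta$, where $2\delta=(2+\lambda)^{-nk-1}$. Let $\Theta_t\in\mathcal S$ be the unit vector pointing to the least-norm point of the closed hull. Then $\langle\Theta_t,B_u\rangle\ge2\delta\|B_u\|$ for all $u>t$. Consequently, whenever $\|\Theta-\Theta_t\|\le\delta$,

$$\langle\Theta,B_u\rangle\ge\frac{\delta}{1+\lambda}\|G_{t+1}-G_t\|\qquad\text{for all }u>t.$$

Let $\varphi_t$ be the average of $\inf_{u\ge t}\langle\Theta,G_u\rangle$ over $\Theta$ in the ball of radius $2$ in $\mathcal S$. This infimum is nondecreasing in $t$ for every $\Theta$. The last display therefore gives

$$\varphi_{t+1}-\varphi_t\ge\Big(\frac\delta2\Big)^{nk}\frac\delta{1+\lambda}\|G_{t+1}-G_t\|,$$

which also holds trivially when $G_{t+1}=G_t$. For $u\ge t$, (3) and monotonicity of the loss give $\|G_u\|\le\lambda\|G_t\|$, so $|\varphi_u|\le2\lambda\|G_t\|$. Telescoping completes the proof. ∎

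**Lemma 1.** Let $K$ be as in Theorem 2. For almost every $X$, there is a constant $C_1=C_1(K,X)$ such that

$$\|\nabla K(G)\|\le C_1\big(1+\big|\log\|G\|\big|\big)^3\,\|P\nabla K(G)\|\qquad\text{for all }G\in\mathcal S\setminus\{0\}.$$

*Proof.* **Step 1: subspaces determined by $K$.** Let $[z]_j$ be the matrix with $z$ in column $j$ and zeros elsewhere. For $c>0$, the set $\mathcal C_c=\{z\in\mathbb R^d:K([z]_j)\le c\}$ is an origin-symmetric convex body that does not depend on $j$. Define

$$w(c)=\min_{\dim\mathcal F=n}\ \max_{z\in\mathcal C_c\cap\mathcal F}\|z\|,$$

where $\mathcal F$ ranges over linear subspaces of $\mathbb R^d$.

For $c\le c'$, convexity gives $\mathcal C_c\subseteq\mathcal C_{c'}\subseteq(c'/c)\mathcal C_c$. So $w$ is continuous and nondecreasing. By Assumption 1.2, $w(c)\to0$ as $c\to0$. With $\kappa=\min_{\|Z\|=1}K(Z)>0$, convexity and (2) give

$$\sqrt{2c/L_K}\le w(c)\le1+c/\kappa.\tag{17}$$

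For each $i\in\mathbb Z$, choose $c_i$ with $w(c_i)=2^{-i}$. The levels $c_i$ decrease in $i$, and by (17) the intervals $[c_{i+1},c_i]$ cover $(0,\infty)$.

By Fact 2, choose ellipsoids with $\mathcal E_i\subseteq\mathcal C_{c_i}\subseteq\sqrt d\,\mathcal E_i$. By the Courant–Fischer theorem, the $n$th shortest semiaxis of $\mathcal E_i$ has length in $[2^{-i}/\sqrt d,\,2^{-i}]$. Let $U_i\in\mathbb R^{d\times n}$ have orthonormal columns along $n$ shortest axes, and put $\Pi_i=U_iU_i^T$. Then:

- (a) every $z\in\mathcal C_{c_i}$ satisfies $\|\Pi_iz\|\le\sqrt d\,2^{-i}$;
- (b) $\mathcal C_{c_i}$ contains the centered ball of radius $2^{-i}/\sqrt d$ in $\ker\Pi_i$.

**Step 2: generic data.** Let $X$ have independent standard normal entries. Its law has the same null sets as Lebesgue measure. Each $XU_i$ is a standard Gaussian $n\times n$ matrix.

The least singular value of an $n\times n$ matrix is at least $n^{-1/2}$ times the least distance from a column to the span of the others. Here each such distance is distributed as the absolute value of a standard normal variable. Thus $\Pr(\sigma_n(XU_i)\le x)\le n^{3/2}x$. By the Borel–Cantelli lemma, almost surely $\sigma_n(XU_i)>(1+|i|)^{-3/2}$ for all but finitely many $i$. Almost surely, none of these singular values is zero.

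Fix such an $X$, and let the columns of $Q$ be an orthonormal basis of $\operatorname{range}(X^T)$. Put $\tau_i=\sigma_n(Q^TU_i)\le1$. Since $\tau_i\ge\sigma_n(XU_i)/\sigma_1(X)$, there is $\gamma>0$ with

$$\tau_i\ge\gamma(1+|i|)^{-3/2}\qquad\text{for all }i\in\mathbb Z.\tag{18}$$

The square matrix $Q^TU_i$ and its transpose have the same singular values. Hence

$$\|\Pi_iZ\|\ge\tau_i\|Z\|\ \text{ for }Z\in\mathcal S,\qquad\|P\Pi_iZ\|\ge\tau_i\|\Pi_iZ\|\ \text{ for all }Z.\tag{19}$$

**Step 3: the comparison.** Let $G\in\mathcal S\setminus\{0\}$ and $V=\nabla K(G)$, with columns $g_j$ and $v_j$. Choose $i$ with $c_{i+1}\le K(G)\le c_i$.

The matrix $[g_j]_j$ is the midpoint of $G$ and the matrix obtained by negating all other columns of $G$. So $g_j\in\mathcal C_{c_i}$ for every $j$. By (a) and (19),

$$\|G\|\le\sqrt{dk}\,2^{-i}/\tau_i.\tag{20}$$

For $z\in\mathcal C_{c_{i+1}}$, convexity gives

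$$\langle v_j,z\rangle\le\langle V,G\rangle+K([z]_j)-K(G)\le\|PV\|\,\|G\|.$$

Maximize over the ball given by (b) at index $i+1$. With $V'=(I-\Pi_{i+1})V$, we get

$$\|V'\|\le\sqrt{dk}\,2^{i+1}\|PV\|\,\|G\|\le2dk\,\|PV\|/\tau_i.$$

By (19), $\tau_{i+1}\|\Pi_{i+1}V\|\le\|PV\|+\|V'\|$. Therefore

$$\|V\|\le\frac{5dk}{\tau_i\tau_{i+1}}\|PV\|.\tag{21}$$

It remains to bound $|i|$. For $i\ge0$, (18) and (20) give $\|G\|\le C2^{-i/2}$. For $i<0$, (17) and (2) give

$$2^{-i-1}\le1+K(G)/\kappa\le1+L_K\|G\|^2/(2\kappa).$$

In both cases $1+|i|\le C'(1+|\log\|G\||)$, with constants depending only on $K$ and $X$. Substituting this and (18) into (21) proves the lemma. ∎

**Lemma 2.** For $0\le s\le1$, the functions (14) lie in $\mathcal K$, and $H_s\to H_0$ as $s\to0$. For $s>0$ they are positive away from the origin. With $\zeta=\langle E+s\Xi,Z\rangle$ and $a_s(Z)=\frac12\mathbb E\zeta_+$, we have

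$$\nabla H_s(Z)=a_s(Z)E+\tfrac{s^2}2\Pr(\zeta>0)\,Z,$$

$$\langle\nabla H_s(Z),Z\rangle\le\big(2\sqrt{H_s(Z)}+3s\|Z\|\big)\,a_s(Z).$$

*Proof.* Both $H_s$ and $\frac14\mathbb E\zeta^2-H_s$ are convex in $Z$. The quadratic form $\frac14\mathbb E\zeta^2$ has Hessian norm $(1+s^2)/2\le1$, so $H_s\in\mathcal K$. The gradient formula follows from Gaussian integration by parts. It gives $\|\nabla H_s(Z)-\nabla H_0(Z)\|\le s\|Z\|$.

The variable $\zeta$ is normal with mean $x=\langle E,Z\rangle$ and standard deviation $\sigma=s\|Z\|$. In particular, $H_s(Z)>0$ when $\sigma>0$. We claim that

$$\mathbb E\zeta_+^2\le(x_++3\sigma)\,\mathbb E\zeta_+.$$

This is clear for $\sigma=0$, so let $\sigma>0$. For $x\ge0$, it follows from

$$\mathbb E\zeta_+^2=x\,\mathbb E\zeta_++\sigma^2\Pr(\zeta>0)\qquad\text{and}\qquad\mathbb E\zeta_+\ge\sigma/\sqrt{2\pi}.$$

In general, $\mathbb E\zeta_+^2/\mathbb E\zeta_+$ is the mean of the density proportional to $u\exp(-u^2/(2\sigma^2)+ux/\sigma^2)$ on $(0,\infty)$. Its derivative in $x$ is a variance divided by $\sigma^2$, so it increases with $x$. The case $x<0$ therefore follows from the case $x=0$.

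Finally, $\langle\nabla H_s(Z),Z\rangle=\frac12\mathbb E\zeta_+^2$ by homogeneity, and $x_+\le2\sqrt{H_s(Z)}$ by Jensen's inequality. ∎

**Lemma 3.** In the setting of Theorem 3, fix $K\in\mathcal K$, the triple $(X,Y,\eta)$, and a proper subspace $\mathcal T$ of $\mathcal S$. For almost every $W_0$, no $G_t$ lies in $\mathcal T$.

*Proof.* Since $\eta\tilde M<1$, the update map (11) is the identity minus a strict contraction of $\mathcal S$. It is therefore a bijection with Lipschitz inverse, so preimages of null sets are null. The values of $G_0$ whose orbit meets $\mathcal T$ thus form a countable union of null sets. The map $W_0\mapsto G_0$ is an affine surjection onto $\mathcal S$, which gives the claim. ∎
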